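# THE SPIKE OF A UNIMODAL DENSITY ESTIMATOR AT ITS ESTIMATED MODE

Claude

*Autonomous unpublished manuscript*

*Abstract:* Meyer (2001) estimates a unimodal density by maximizing the log likelihood, less $n\alpha$ times the height, over unimodal step densities with steps at the data. Her results on the height require the mode to be known. We ask what happens when the same criterion also chooses the mode. Some candidate modes carry spikes that no penalty with $n\alpha=O(\log n)$ removes, and we show that the criterion avoids them. Uniformly over unimodal densities of finite height $M$, the relative overshoot of the estimated height is $O_p\{(1+n\alpha M)^{-1}+n^{-1/2}\}$. In particular, the unpenalized spike is bounded in probability, although the tallest candidate has height of order $n$. For a continuous unimodal density and $\alpha\to0$, the estimator is uniformly consistent if and only if $n\alpha\to\infty$.

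*Key words and phrases:* Branching random walk, convex minorant, penalized likelihood, spiking, uniform consistency, unknown mode.

## 1. Introduction

Suppose $x_1<\cdots<x_n$ are the order statistics of a sample from a bounded unimodal density $f$, with distribution function $F$ and height $M=\operatorname{ess\,sup}f$. Given $\alpha\ge0$, the estimator $\hat f$ of Meyer (2001) equals $\hat\theta_i$ on $(x_{i-1},x_i]$ and zero outside $(x_1,x_n]$, where $\hat\theta$ maximizes

$$\sum_{i=2}^n\log\theta_i-n\alpha\max_i\theta_i\qquad\text{subject to}\qquad\sum_{i=2}^n\theta_i(x_i-x_{i-1})=1\tag{1}$$

over positive unimodal sequences. As in the proof of her Theorem 3, the maximum is also taken over the position of the mode. We write $\hat h=\max_i\hat\theta_i$.

The penalty goes back to Woodroofe and Sun (1993). They showed that the maximum likelihood estimator of a decreasing density overshoots at the origin by a random factor, and that a penalty corrects this. Balabdaoui et al. (2011) studied the unpenalized spike further. Meyer proved that, with the mode known, her unpenalized estimator also overshoots by a random factor, and that the height is consistent if $\alpha\to0$, $n\alpha\to\infty$ and $f$ is continuous at the mode. With the mode estimated, she obtained consistency in Hellinger distance and consistency of the location of the mode. Neither controls the height.

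Other work on an unknown mode also concerns location or integrated loss. See Bickel and Fan (1996) and Birgé (1997) for densities, and Shoung and Zhang (2001) and Chatterjee and Lafferty (2019) for regression. Doss and Wellner (2019) treat the estimated height under the stronger constraint of log-concavity.

Does the penalty still remove the spike when the criterion is free to look for one? There are reasons to expect that it does not. Without a penalty, the tallest of the $n-1$ candidate fits has height of order $n$, and it remains inconsistent whenever $n\alpha=O(\log n)$. Gao, Han and Zhang (2020) showed that an unknown mode adds a term $\log n$ to the minimax squared error in piecewise constant regression. Baraud (2026) gave a heteroscedastic example in which one observation captures the mode of the least squares fit.

We find that the search costs nothing in the order of the penalty. The reason is that a candidate mode collects likelihood from fluctuations of the data on all scales, and a given total is much more probable when spread over many scales than when concentrated in a spike. The sum over scales, for a fixed endpoint, appears in Groeneboom and Pyke (1983). The competition between candidates resembles that in a branching random walk (Biggins (1976)), and one step of our proof uses the coarse-grained second moment method described by Kistler (2015).

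Section 2 states the results. Section 3 reduces the main bound to a statement about the spacings around the estimated mode. The longer proofs are in Section 4.

## 2. Height at the Estimated Mode

The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

**Theorem 1.** *Let $f$ be any unimodal density of height $M<\infty$, let $n\ge2$ and $\alpha\ge0$, and put $a=\min(n\alpha,\sqrt n/M)$. Then*

$$P\{a(\hat h-M)+\log(\hat h/M)>t\}\le Ce^{-ct},\qquad0\le t\le\sqrt n.$$

No smoothness is assumed, and $f$ may have jumps or flat pieces. The following is immediate.

**Corollary 1.** *Uniformly in $f$ and $\alpha$, $(\hat h/M-1)_+=O_p\{(1+n\alpha M)^{-1}+n^{-1/2}\}$. If $\alpha=0$, then $P(\hat h>\lambda M)\le C\lambda^{-c}$ for $1\le\lambda\le e^{\sqrt n}$.*

Meyer's simulations use $\alpha=n^{-3/5}$ and $\alpha=n^{-2/3}$. For these the overshoot is $O_p(n^{-2/5})$ and $O_p(n^{-1/3})$, with no logarithmic factor. These are upper bounds, and we do not derive a limit distribution. The threshold for consistency, however, is exact.

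**Theorem 2.** *Let $f$ be bounded and unimodal, and let $\alpha=\alpha_n\to0$. If $n\alpha\to\infty$, then $\hat h\to^pM$. If $f$ is also continuous, the following are equivalent:*

(a) $n\alpha\to\infty$;  (b) $\hat h\to^pM$;  (c) $\sup_x|\hat f(x)-f(x)|\to^p0$.

Put $N=n-1$ and $W_i=N(x_i-x_{i-1})$. For an interval $K$ of indices and a sequence $z$, write $z(K)=\sum_{i\in K}z_i$ and $\bar z_K=z(K)/|K|$.

Neither theorem can be obtained by bounding all candidates at once. By Meyer's formula (4), a fit with its mode fixed in $K$ has height at least $|K|/\{n\alpha+W(K)\}$. For $\alpha=0$, the shortest spacing makes this of order $n$. Now suppose $n\alpha M\le A\log n$, and take $\epsilon$ small. As in Erdős and Rényi (1970), with probability tending to one some run of $\lceil\epsilon^{-2}\log n\rceil$ spacings has $M\bar W_K\le1-3\epsilon/4$. Its fit is taller than $M(1+\epsilon/2)$.

We first remove the area constraint. For $a\ge0$, let $\theta$ be the tallest maximizer, over positive unimodal sequences, of

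$$\Phi(\theta)=\sum_{i=2}^n(\log\theta_i-\theta_iW_i)-a\max_i\theta_i,$$

and let $h=\max_i\theta_i$. Ties are resolved by a fixed measurable rule. Given $x_1$ and $x_n$, the other observations are a sample from the unimodal density $f^\circ$ obtained by restricting $f$ to $(x_1,x_n)$ and normalizing. It is bounded by $M^\circ=M/\{F(x_n)-F(x_1)\}$.

**Proposition 1.** *For all $a,t\ge0$, $\;P\{a(h-M^\circ)+\log(h/M^\circ)>t\mid x_1,x_n\}\le Ce^{-ct}$.*

**Proof of Theorem 1.** Maximizing $\Phi$ along rays shows that $\theta$, rescaled to have area one, solves (1) with the penalty replaced by $N\log(1+a\max_i\theta_i/N)$. The rescaled height is $h'=h/(1-ah/N)$. Adding the optimality inequalities for the two problems gives

$$\rho(\hat h)\le\rho(h'),\qquad\text{where }\rho(u)=n\alpha u-N\log(1+au/N).\tag{2}$$

If $\alpha>0$, then $\rho$ is strictly increasing because $a\le n\alpha$. If $\alpha=0$, the two problems coincide. In both cases $\hat h\le h'$.

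Rescale so that $M=1$, and put $\chi(u)=a(u-1)+\log u$. We have $M^\circ\le1+n^{-1/2}$, and so $\chi(M^\circ)\le2$, except with probability $Ce^{-c\sqrt n}$. By Proposition 1, $\chi(h)\le t+2$ except with probability $Ce^{-ct}$. Then $ah\le2\sqrt n+2$, so for $n\ge C$ we get $h'\le h(1+Cn^{-1/2})$ and $\chi(\hat h)\le t+C$. Adjusting $C$ completes the proof. ∎

## 3. Spacings Near the Estimated Mode

Until the proof of Theorem 2, we condition on $x_1$ and $x_n$, rescale so that $M^\circ=1$, and write $f$ for $f^\circ$. Let

$$V_i=N\int_{x_{i-1}}^{x_i}f,\qquad f_i=V_i/W_i.$$

Then $V$ is uniform on the simplex $\sum V_i=N$, and $0<f_i\le1$. Call $\{i:\theta_i=h\}$ the *plateau*, and let $m$ be an index maximizing $f_i$ over the plateau.

Put $I(y)=y-1-\log y$. The *gain* of a sequence $\phi$ on $K$ is

$$\ell_K(\phi;z)=\sum_{i\in K}\{\log\phi_i-(\phi_i-1)z_i\}.$$

For a constant $\phi\equiv t$,

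$$\ell_K(t;z)=(t-1)\{|K|-z(K)\}-|K|I(t)\le|K|I(\bar z_K).\tag{3}$$

Fix a level $s\in(0,1]$ and a number $T_0$ exceeding a sufficiently large absolute constant. Define

$$b=1+as,\qquad\Omega_s=\{se^{-1/b}<f_m\le s\},\qquad T_j=2^jT_0,\qquad L_j=\lceil b^2e^{T_j}\rceil.$$

Cut the integers into *cells* of length $L_j$. A *$j$-block* $B$ consists of a cell, called its core, and the two neighboring cells. Its extension $B^+$ has one more cell on each side. Both are intersected with $\{2,\ldots,n\}$. Let $B_j$ be the $j$-block whose core contains $m$, so that $B_j^+\subset B_{j+1}$.

Call a $j$-block $B$ *regular* if

$$\ell_K(t;V/\bar V_B)\le100T_j+\tfrac12as|t-1|\quad\text{for all intervals }K\subset B\text{ and all }t>0.\tag{4}$$

A fixed block is very likely to be regular, but among all the blocks of a given small size many are not. The main step is to show that the selected blocks are regular.

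**Proposition 2.** $P(\Omega_s\text{ occurs and }B_j\text{ is irregular for some }j\ge1)\le Ce^{-cT_0}$.

**Proposition 3.** *Suppose $\Omega_s$ occurs and $B_i$ is regular for all $i>j$. If an interval $K$ with $|K|\ge b^2e^{T_j/2}$ contains $m$ or lies in $B_{j+1}$, then*

$$|\bar V_K-1|\le C\sqrt{T_j/\min(|K|,L_j)}.\tag{5}$$

*Moreover,*

$$a(h-s)+\log(h/s)\le CT_j.\tag{6}$$

**Proof of Proposition 1.** We may assume $t$ is large. Let $s_0=1$ and $s_{r+1}=s_r\exp\{-1/(1+as_r)\}$. Since $1-e^{-u}\ge u/2$ on $[0,1]$, we have $\chi(s_r)-\chi(s_{r+1})\ge1/2$. Hence $\chi(s_r)\le-r/2$, and the events $\Omega_{s_r}$ cover the sample space.

Apply Propositions 2 and 3 at level $s_r$ with $T_0=(t+r/2)/C$, where $C$ is the constant in (6). On $\Omega_{s_r}$ they give $\chi(h)\le\chi(s_r)+CT_0\le t$, except with probability $Ce^{-c(t+r)}$. Now sum over $r$. ∎

Proposition 2 is proved by descending through the scales. At each scale we resample the data inside a block. If a new configuration offers clearly more gain than the old one, the mode stays near the block. So the selected block is unlikely to be in a configuration that is much rarer than one with greater gain.

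## 4. Proofs

**Lemma 1.** *Suppose $J=\{i:\theta_i>u\}$ is not empty.*

(i) *If $K$ is an initial segment of $J$ ending at or before $m$, or a final segment starting at or after $m$, then $\bar W_K<1/u$.*

(ii) *If $K$ is an interval outside $J$ and adjacent to it, then $\bar W_K\ge1/u$.*

(iii) *Every interval $K\ni m$ satisfies $|K|\le h\{a+W(K)\}$, with equality for the plateau.*

**Proof.** Subtract a small constant from $\theta$ on $K$ in case (i), and add one in cases (ii) and (iii). On the plateau both signs are allowed. These changes preserve unimodality, so the corresponding derivatives of $\Phi$ are nonpositive. ∎

**Proof of Proposition 3.** Take $t=1\pm\sqrt{T_i/|K|}$ in (3) and (4). In a regular $i$-block $B$ this gives $|\bar V_K/\bar V_B-1|\le C\sqrt{T_i/|K|}$ whenever $|K|\ge\max(4T_i,b^2)$.

For large $i$, $B_i$ is the whole index set and $\bar V_{B_i}=1$. If $B_i$ is not the whole set, then $|B_i|\ge L_i$. Descending through the scales gives $|\bar V_{B_i}-1|\le C\sqrt{T_i/L_i}$ for $i>j$. An interval containing $m$ but not contained in $B_{i-1}$ has length at least $L_{i-1}$. So (5) follows by using the smallest $B_i$, $i>j$, that contains $K$.

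Now let $K$ be the plateau. By Lemma 1(iii) and the choice of $m$,

$$V(K)\le sW(K)=s|K|/h-as.$$

If $K\not\subset B_{j+1}$, then (5) gives $h\le s(1+1/b)$, which implies (6). Otherwise put $\nu=\bar V_{B_{j+1}}$ and $t=h\nu/s$, and note that $|\nu-1|\le1/(4b)$. If $t\le1$, then again $h\le s(1+1/b)$. If $t>1$, then

$$\ell_K(t;V/\nu)\ge|K|(\log t-1+1/t)+(t-1)as/\nu\ge\log t-1+\tfrac34as(t-1).$$

By (4), $\log t+as(t-1)/4\le200T_j+1$. Since $h/s\le t(1+1/b)$, (6) follows. ∎

### Proof of Proposition 2

Write $T=T_j$ and $L=L_j$. Let

$$\psi(\beta)=(1-\beta)^{-1/2}-1,\qquad R(u)=\sup_{0\le\beta<1}\{\beta u-\psi(\beta)\}-1.$$

Then $R(u)\le u$, and $R$ is nondecreasing and Lipschitz. It vanishes at $u_*=\psi'(2/3)=3\sqrt3/2$. All bounds below are uniform in $0\le\beta\le\bar\beta$, where $\psi'(\bar\beta)=30$.

Let $Y_i$ be independent standard exponential variables, and let $P_0$ be the law of $Z=Y/\bar Y_B$ on a block $B$. This is the uniform law on a simplex. We use three elementary facts.

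First, $\bar Y_B$ is independent of $Z$, so $Z=E(Y\mid Z)$ and

$$E_0\varphi(Z)\le E\varphi(Y)\quad\text{for convex }\varphi.\tag{7}$$

Second, let $\Delta_K(z)$ be the maximum of $|z(J)-|J||$ over intervals $J\subset K$. By Doob's inequality,

$$E\exp\{c\Delta_K(Y)/|K|^{1/2}\}\le C.\tag{8}$$

Third, let $\Gamma_l$ be the gamma law with shape $l$ and mean one, which for integer $l$ is the law of a mean of $l$ of the $Y_i$. By Stirling's formula,

$$e^{\beta lI(y)}\,\Gamma_l(dy)=\{(1-\beta)^{-1/2}+O(1/l)\}\,\Gamma_{(1-\beta)l}(dy).\tag{9}$$

The *span* of an interval of indices is the open interval of the line covered by its spacings. Its *exterior* consists of the order statistics outside the span. Given the exterior, the remaining observations are a sample from $f$ restricted to the span.

Call a $j$-block $B$ *good* if $B^+$ has its full length $5L$ and $\log f$ is finite and varies by at most $\epsilon_j=e^{-2T}/b$ on the span of $B^+$. Goodness is determined by the exterior of $B$. If $B_j$ is good, so is $B_{j-1}$.

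**Lemma 2.** *Given its exterior, a $j$-block $B$ is irregular with probability at most $e^{-40T}$. If $B$ is good, the conditional law $P_1$ of $W/\bar W_B$ on $B$ satisfies $P_1(A)\le eP_0(A)+\zeta$ and $P_0(A)\le eP_1(A)+\zeta$ for all $A$, where $\zeta=2\exp(-ce^{3T})$.*

**Proof.** The conditional law of $V/\bar V_B$ is $P_0$. Cut $B$ into at most $Ce^{3T}$ pieces of length at most $k=\lceil b^2e^{-2T}\rceil$. Use (3), (7) and (9) with $\beta=1/2$. Except with probability $Ce^{6T-50T}$, every interval made of whole pieces has gain at most $100T$ for all $t$. This settles the case $k=1$.

If $k>1$, then $b>e^T$. By (7) and (8), every piece has $\Delta\le as/4$, except with probability $Ce^{3T}\exp(-ce^T)$. By (3), the at most two incomplete pieces of an interval then add at most $as|t-1|/2$ to its gain.

For the second claim, $P_0$ is the law obtained when the interior points are uniform. The log likelihood ratio between the two samples is a sum of fewer than $3L$ independent terms. Each is bounded by $\epsilon_j$ and has mean $O(\epsilon_j^2)$ under either law. As $L\epsilon_j^2\le Ce^{-3T}$, Hoeffding's inequality shows that the sum exceeds one in absolute value with probability at most $\zeta$. ∎

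The term $\zeta$ is negligible beside $e^{-CT}$, so on good blocks we pass freely between $P_0$ and $P_1$.

**Lemma 3.** *Let $1\le\kappa_1\le\kappa_2$ and $\kappa_2\ge4$. Let $p=1\pm\kappa_2^{-1/2}$ and $q=1+\kappa_1^{-1/2}$; if $\kappa_1=1$, also allow $q=\infty$. Let $G_k$ be the maximum of $\ell_{\{1,\ldots,k\}}(\phi;Y)$ over $q\ge\phi_1\ge\cdots\ge\phi_k\ge p$. Then*

$$\log Ee^{\beta G_k}\le\tfrac12\psi(\beta)\log(\kappa_2/\kappa_1)+C\log_+(k/\kappa_2)+C.$$

*If $\kappa_2/3\le k\le\kappa_2$, then $\log Ee^{\beta G_k}=\frac12\psi(\beta)\log(\kappa_2/\kappa_1)+O(1)$.*

**Proof.** The maximizer is the reciprocal of the slope of the greatest convex minorant of the partial sums, truncated to $[p,q]$ (Robertson, Wright and Dykstra (1988), Section 1.5). A face of length $l$ and slope $y$ therefore contributes $lg_{p,q}(y)$, where

$$g_{p,q}(y)=\max_{p\le t\le q}\{\log t-(t-1)y\}\le I(y).$$

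For independent increments with a common continuous law, the face lengths are distributed as the cycle lengths of a uniform permutation of $k$ objects. Given the lengths, the unordered faces have independent increments, each distributed as a sum of that many steps (Spitzer (1956); Abramson and Pitman (2011), Theorem 1). Thus, with $\mu_k=Ee^{\beta G_k}$ and $w_l=\int e^{\beta lg_{p,q}}d\Gamma_l$,

$$\sum_{k\ge0}\mu_kz^k=\exp\Big(\sum_{l\ge1}w_lz^l/l\Big),\qquad k\mu_k=\sum_{l=1}^kw_l\mu_{k-l}.\tag{10}$$

By (9), $w_l\le C$. For $l\le\kappa_2$, Jensen's inequality gives $w_l\ge e^{-lI(p)}\ge c$. For these $l$ we claim that

$$w_l=1+\tfrac12\psi(\beta)1\{l>\kappa_1\}+O\Big(\sqrt{l/\kappa_2}+\sqrt{\min(l/\kappa_1,\kappa_1/l)}\Big).\tag{11}$$

By (9), $\int|y-1|e^{\beta lI}d\Gamma_l\le Cl^{-1/2}$. Since $|g_{p,q}-g_{1,q}|\le2(\kappa_2^{-1/2}|y-1|+\kappa_2^{-1})$, replacing $p$ by 1 changes $w_l$ by $O(\sqrt{l/\kappa_2})$.

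If $l\le\kappa_1$ and $q<\infty$, then (11) follows from $0\le g_{1,q}\le\kappa_1^{-1/2}|y-1|$. The case $l=\kappa_1=1$ is trivial. If $l>\kappa_1$, replacing $q$ by $\infty$ affects only $y<1/q$, and changes $w_l$ by $O(\sqrt{\kappa_1/l})$ by Markov's inequality. Finally, $g_{1,\infty}(y)=I(y)1\{y<1\}$, and both gamma laws in (9) give mass $1/2+O(l^{-1/2})$ to $(0,1)$. This proves (11).

The first identity in (10) gives

$$\tfrac12\exp\Big(\sum_{l\le ck}w_l/l\Big)\le\sum_{i<k}\mu_i\le\exp\Big(\sum_{l\le k}w_l/l\Big).$$

The lower bound is Markov's inequality for $\sum_{l\le ck}l\xi_l$, where the $\xi_l$ are independent Poisson variables with means $w_l/l$. By the second identity in (10), $\log\mu_k\le\sum_{l\le k}(w_l-1)/l+C$, and for $k\le\kappa_2$ the reverse inequality holds with $-C$. The error terms in (11), divided by $l$, have bounded sum. ∎

Put $\delta_j=T_j/\sqrt{L_j}$. Let $q_j=1+T_j^2/b$ if $b\ge T_j^3$, and $q_j=\infty$ otherwise. For a good $j$-block $B$, with $Z=W/\bar W_B$, define

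$$Q(B)=\max\{\ell_B(\phi;Z):\phi\text{ unimodal},\ 1-\delta_j\le\phi\le q_j\}.$$

A *child* of a $j$-block is a $(j-1)$-block whose core meets its core. There are at most $Ce^{T/2}$ children. For a child $B'$ of a good block $B$, define

$$H(B',B)=|B'|I(\bar Z_{B'})+\max_\phi\ell_{B\setminus B'}(\phi;Z),$$

where $\phi$ takes values in $[1-\delta_j,1+\delta_{j-1}]$ and is nondecreasing toward $B'$ from each side.

**Lemma 4.** *Under $P_0$, $H(B',B)$ and $Q(B')$ are independent, and*

$$E_0e^{\beta Q(B)}\le T^Ce^{\{1+\psi(\beta)\}T},\qquad E_0e^{\beta H(B',B)}\le T^Ce^{\psi(\beta)T/2}.$$

**Proof.** The vector $Z/\bar Z_{B'}$ on $B'$ is uniform on its simplex and independent of $Z$ off $B'$. This gives the independence. Both $Q$ and $H$ are convex in $Z$, so by (7) we may replace $Z$ by $Y$. Then $H$ is a sum of three independent terms. Its bound follows from (9) and Lemma 3, with $\kappa_1=\delta_{j-1}^{-2}$ and $\kappa_2=\delta_j^{-2}$.

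For $Q$, cut $B$ into at most $CT^6e^T$ pieces of length at most $\lceil b^2/T^6\rceil$, and sum over the piece $K$ that contains a peak of $\phi$. If $b<T^3$, then $K$ is a single index $i$, with gain at most $I(Y_i)$. Otherwise $|\phi-1|\le T^2/b$, and the gain on $K$ is at most

$$\sum_K(\phi_i-1)(1-Y_i)\le3T^2\Delta_K(Y)/b.$$

In both cases its exponential moment is bounded, by (9) or (8). The two sides of $K$ are independent of $K$ and of each other. Lemma 3 applies to each, with $\log(\kappa_2/\kappa_1)=T+O(\log T)$. ∎

The next lemma shows that the bound on $Q$ is nearly attained.

**Lemma 5.** *Let $|B|=3L$ and $u_*\le u\le28$. With $P_0$-probability at least $\exp\{-R(u)T-CT^{3/4}\}$, we have $\Delta_B(Z)\le C\sqrt L$, and there is a unimodal $\phi$ on $B$, with last coordinate at least $1+\delta_j$, such that*

$$1\le\phi\le1+1/b,\qquad\sum_B(\phi_i-1)Z_i\le1/\delta_j,\qquad\ell_B(\phi;Z)\ge uT+T^{3/4}.$$

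**Proof.** We work first with $Y$ and any $u\in[u_*,29]$. Put $d=\lceil e^{\sqrt T}\rceil$, $t=\log(3d)$ and $l_i=\lceil4b^2\rceil(3d)^i$. Let $D$ be the largest integer with $l_D\le Le^{-4\sqrt T}$, so that $Dt=T+O(\sqrt T)$.

Build a tree whose root $S$ consists of the last $l_D$ indices of $B$. A node of length $l_i$, $i\ge1$, is cut into $3d$ equal parts, and the middle $d$ parts are its offspring. For the edge from such a node to an offspring, let $X$ be the largest gain on the node with that offspring removed. The maximum is over sequences with values in $[1+l_i^{-1/2},1+l_{i-1}^{-1/2}]$ that are nondecreasing toward the offspring.

By Lemma 3, $\log Ee^{\beta X}=t\psi(\beta)+O(1)$. Tilt the law of $X$ by $e^{\beta X}$, where $\psi'(\beta)=u$. The same estimate at $\beta\pm t^{-1/2}$ shows that $|X-tu|\le C\sqrt t$ with tilted probability at least $1/2$. Hence

$$P(X\ge tu-C\sqrt t)\ge\pi:=\exp\{-(R(u)+1)t-C'\sqrt t\}.$$

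The law of $X$ is continuous, since $X$ is strictly decreasing in each of its arguments. We may therefore raise the threshold on each edge so that it is passed with probability exactly $\pi$. Note that $d\pi\le1$.

Let $\mathcal N$ count the leaves $K$ such that $\bar Y_K\le1$ and every edge on the path to $K$ passes its threshold. These conditions involve disjoint sets of indices, so $E\mathcal N\ge(d\pi)^D/2$. If two paths separate at a node of length $l_i$, discard the two edges leaving that node. The remaining edges are independent, so both leaves are counted with probability at most $\pi^{D+i-2}$. Thus $E\mathcal N^2\le(d\pi)^D(1+D\pi^{-2})$, and

$$P(\mathcal N>0)\ge(E\mathcal N)^2/E\mathcal N^2\ge\exp\{-R(u)T-CT^{3/4}\}.$$

When $\mathcal N>0$, join the maximizing sequences along a counted path. Set $\phi=1+l_0^{-1/2}$ on the leaf and $\phi=1$ off $S$. This $\phi$ is unimodal, has the required range and last coordinate, and has gain at least $uT-CT^{3/4}>0$. Since the gain is positive,

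$$\sum(\phi_i-1)Y_i\le\sum(\phi_i-1)\le C\sqrt{dl_D}\le\sqrt L\,e^{-\sqrt T}.\tag{12}$$

By (8), the event $\Delta_S(Y)>\sqrt L$ has negligible probability, at most $C\exp(-ce^{2\sqrt T})$. Independently of $S$, $\Delta_{B\setminus S}(Y)\le C\sqrt L$ with probability at least $1/2$. When both bounds hold, $\bar Y_B=1+O(L^{-1/2})$. Passing to $Z=Y/\bar Y_B$ then keeps $\Delta_B\le C\sqrt L$ and, by (12), changes the gain by at most one. To finish, apply the construction with $u+CT^{-1/4}$ in place of $u$. ∎

We now state the induction hypothesis. Let

$$v_j=12+\sum_{i>j}2^{-i/10}\le26.$$

Let $E_j$ be the event that $B_i$ is regular for all $i>j$ and that, if $B_j$ is good, $Q(B_j)\le v_jT_j$.

For $j\ge1$, let $F_j$ be the event that $\Omega_s$ and $E_j$ occur and $B=B_j$ is good. On $F_j$ we use the units $Z=W/\bar W_B$ and $\vartheta=\bar W_B\theta$, in which the penalty is $a'=a/\bar W_B$. Let $\vartheta_-$ and $\vartheta_+$ be the values of $\vartheta$ immediately to the left and right of $B$, and put

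$$\gamma=\max\{1,\min(\vartheta_-,\vartheta_+)\},\qquad y=\ell_B(\vartheta/\gamma;Z).$$

We will use the identity, valid for any constant $\lambda>0$,

$$\ell_B(\lambda\phi;Z)-\ell_B(\lambda;Z)=\ell_B(\phi;Z)-(\lambda-1)\sum_B(\phi_i-1)Z_i.\tag{13}$$

**Lemma 6.** *On $F_j$ we have $\vartheta_\pm\le1+\delta_j$, $\;y\le v_jT$, and $y\le H(B_{j-1},B_j)+Q(B_{j-1})$.*

**Proof.** Write $B'=B_{j-1}$. Goodness and (5) give $|\log(s\bar W_B)|\le C/b$, hence $a'\le Cb$. They also give

$$|\bar Z_K-1|\le C\sqrt{T/|K|}\quad\text{for intervals }K\subset B^+\text{ with }|K|\ge L_{j-1}.\tag{14}$$

Lemma 1(iii) with $K=B$, and (6), show respectively that

$$\max\vartheta\ge1-Cb/L,\qquad\max\vartheta\le1+CT/b\ \text{ if }b\ge(T/2)^3.\tag{15}$$

Let $u=\min_B\vartheta$. If $u<\max\vartheta$, apply Lemma 1(ii) to the interval between $\{\vartheta>u\}$ and the end of $B^+$, on a side where the minimum is attained. With (14), this gives

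$$\vartheta\ge1-C\sqrt{T/L}\quad\text{on }B.\tag{16}$$

If $u=\max\vartheta$, then (16) follows from (15).

Since $f$ is unimodal, on at least one side of $B^+$ it never exceeds its supremum over the span of $B^+$. By symmetry, suppose this is the right side. By (5), every interval that starts at $m$ and extends to the right beyond $B$ has $\bar Z\ge1-C\sqrt{T/L}$. Lemma 1(i) then gives $\vartheta_+\le\lambda:=1+\delta_j/2$.

Suppose $\vartheta_->1+\delta_j$. Replacing $\vartheta$ on $B$ by $\vartheta\wedge\lambda$ preserves unimodality and does not raise the height. By (13) and (15),

$$\ell_B(\vartheta;Z)-\ell_B(\vartheta\wedge\vartheta_-;Z)\le\ell_B\big((\vartheta/\vartheta_-)\vee1;Z\big)\le Q(B)\le26T.$$

For $\lambda<u<\vartheta_-$, the interval $\{i\in B:\vartheta_i>u\}$ contains the left cell of $B$. So, by (14),

$$\ell_B(\vartheta\wedge\vartheta_-;Z)-\ell_B(\vartheta\wedge\lambda;Z)=\int_\lambda^{\vartheta_-}\sum_{i\in B:\,\vartheta_i>u}\Big(\frac1u-Z_i\Big)du\le-\frac{L\delta_j^2}8=-\frac{T^2}8.$$

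The replacement therefore increases $\Phi$, which is impossible. Hence $\vartheta_\pm\le1+\delta_j$.

It follows that $\{\vartheta>1+\delta_{j-1}\}$ lies in $B$. By Lemma 1(i) and (14), it cannot extend a distance $L_{j-1}$ from $m$, so it lies in $B'$.

By (15) and (16), $\phi=\vartheta/\gamma$ is admissible for $Q(B)$, so $y\le v_jT$. Off $B'$, $\phi$ is admissible for $H(B',B)$. On $B'$, the sequence $\bar Z_{B'}\phi$ is admissible for $Q(B')$, by (14)–(16). The last claim now follows from

$$\ell_{B'}(\phi;Z)=|B'|I(\bar Z_{B'})+\ell_{B'}(\bar Z_{B'}\phi;Z/\bar Z_{B'}).\qquad∎$$

**Lemma 7.** *Let $u_*\le u\le28$. For each $j$-block $B$, let $A_B$ be an event whose probability, given the exterior of $B$, is at most $p$ whenever $B$ is good. Then*

$$P(F_j,\ y\le uT,\ A_{B_j})\le p\exp\{R(u)T+CT^{3/4}\}.$$

**Proof.** Fix $B$ and its exterior. Suppose some interior configuration makes $F_j$ occur with $B_j=B$ and $y\le uT$. We show that then

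$$P(m\in B^+\mid\text{exterior})\ge\exp\{-R(u)T-CT^{3/4}\}.\tag{17}$$

Assume $\vartheta_-\le\vartheta_+$; otherwise use the mirror image of Lemma 5. Replace $Z$ on $B$ by any $Z^*$ with the properties in Lemma 5, with associated sequence $\phi$, and call the new criterion $\Phi^*$. The sum over $B$ is unchanged, so $\Phi^*$ and $\Phi$ agree on sequences that are constant on $B$.

Consider the sequence equal to $\gamma\phi$ on $B$ and to $\vartheta$ elsewhere. It is unimodal by Lemma 6. By (15), its height exceeds that of $\vartheta$ by at most $C/b$, so its penalty is larger by at most $C$. By (13),

$$\ell_B(\gamma\phi;Z^*)-\ell_B(\gamma;Z^*)\ge uT+T^{3/4}-1,\qquad\ell_B(\vartheta;Z)-\ell_B(\gamma;Z)\le y\le uT.$$

The second inequality uses the fact that $\vartheta\ge\gamma$ on $B$ when $\gamma>1$. Therefore

$$\max\Phi^*\ge\max\Phi+T^{3/4}-C.\tag{18}$$

Suppose the new maximizer $\vartheta^*$ has its modal index outside $B^+$, so that it is monotone on $B^+$. For any $w$ strictly between its values at the two ends of $B$, the interval $\{\vartheta^*>w\}$ has an end in $B$. This end divides $B^+$ into two intervals, each made of an unchanged outer cell and part of $B$. Both have mean $1+O(\sqrt{T/L})$, by (14) and the bound on $\Delta_B(Z^*)$. Lemma 1(i) and (ii) give $w=1+O(\sqrt{T/L})$.

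Thus $\vartheta^*$ varies by at most $C\sqrt{T/L}$ on $B$. Replace it there by its average. This preserves unimodality, does not decrease the sum of logarithms, and does not raise the height. By summation by parts, the linear term changes by at most $C\sqrt{T/L}\,\Delta_B(Z^*)\le C\sqrt T$. Hence $\max\Phi^*\le\max\Phi+C\sqrt T$, contradicting (18).

So every such $Z^*$ puts $m$ in $B^+$, and Lemmas 2 and 5 give (17). Consequently

$$P(F_j,\ B_j=B,\ y\le uT,\ A_B)\le p\exp\{R(u)T+CT^{3/4}\}\,P(m\in B^+).$$

Sum over $B$, noting that each index lies in at most five of the sets $B^+$. ∎

**Proof of the Proposition.** For large $j$, $B_j$ is the whole index set and is not good, so $P(E_j)\to1$ by Lemma 2. It therefore suffices to sum $P(\Omega_s\cap E_j\setminus E_{j-1})$ over $j\ge1$. On this event, either $B_j$ is irregular, or $B_{j-1}$ is good and

$$Q(B_{j-1})>v_{j-1}T/2\ge6T.\tag{19}$$

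For a fixed good $(j-1)$-block $B'$, Lemma 2 and Lemma 4 with $\beta=2/3$ give

$$P\{Q(B')>6T\mid\text{exterior of }B'\}\le T^Ce^{(\sqrt3-8)T/2}\le e^{-3T}.\tag{20}$$

*Suppose $B_j$ is not good.* On $\Omega_s$, it is one of the $j$-blocks $B$ that are not good and satisfy $\inf f\le s$ and $\sup f>se^{-1/b}$ on the span of $B^+$. This condition depends only on the exterior of $B$.

At most $C$ such blocks have a truncated extension. To count the others, truncate $\log f$ to $[\log s-2/b,\ \log s+1/b]$. The truncated function has total variation at most $6/b$, and it varies by at least $\epsilon_j$ on each of their extended spans. So there are at most $Ce^{2T}$ such blocks. By Lemma 2 and (20), this case contributes at most

$$Ce^{2T}(e^{-40T}+e^{T/2}e^{-3T})\le Ce^{-T/2}.$$

*Suppose $B_j$ is good.* Then $F_j$ occurs and $y\le26T$. By Lemma 2 and Lemma 7 with $u=26$, irregularity of $B_j$ contributes at most $e^{-T}$. By (20) and Lemma 7 with $u=u_*$, so does the event that (19) holds and $y\le u_*T$.

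The remaining values of $y$ are covered by at most $CT$ ranges $uT-1<y\le uT$, with $u_*\le u\le v_j+1/T$. For each range, let $A_B$ be the event that some child $B'$ of $B$ satisfies

$$H(B',B)+Q(B')>uT-1\quad\text{and}\quad Q(B')>v_{j-1}T/2.$$

By Lemma 6, $A_{B_j}$ occurs if (19) holds and $y$ is in this range. Choose $\beta$ with $\psi'(\beta)=u$, and apply Markov's inequality to $\exp\{\beta H+(\beta+\tau)Q(B')\}$, where $\tau>0$. Summing over the children and using Lemma 4,

$$P_0(A_B)\le T^C\exp\Big[-R(u)T-\frac T2\{\tau v_{j-1}-\psi(\beta+\tau)+\psi(\beta)\}\Big].$$

Now $\psi(\beta+\tau)-\psi(\beta)\le\tau u+C\tau^2$ and $v_{j-1}-u\ge2^{-j/10}-1/T$. With $\tau=c2^{-j/10}$, the expression in braces is at least $c2^{-j/5}-1/T$. The factor $e^{-R(u)T}$ cancels the one in Lemma 7. Collecting all cases,

$$P(\Omega_s\cap E_j\setminus E_{j-1})\le\exp(CT_j^{3/4}-c2^{-j/5}T_j)\le\exp(-c2^{4j/5}T_0).$$

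The sum over $j\ge1$ is at most $Ce^{-cT_0}$. ∎

### Proof of Theorem 2

Here $f$ again denotes the original density, scaled so that $M=1$. The quantities $V_i$ and $f_i$ are still defined from $f^\circ$, and $M^\circ\to^p1$. The sequence $(f_i)$ consists of consecutive averages of a unimodal density, so it is unimodal and satisfies the constraint in (1).

**Lemma 8.** *Let $\theta'$ be a random positive unimodal sequence with $\max\theta'\le1+o_p(1)$. Put $u_i=\theta_i'/f_i$, and suppose $\sum\{\log u_i-(u_i-1)V_i\}\ge-o_p(n)$. Then $\max\theta'\to^p1$. If $f$ is continuous, the step function defined by $\theta'$ converges to $f$ uniformly, in probability.*

**Proof.** On the interval $K=\{i:f_i\ge\epsilon\}$, the supremum and total variation of $(u_i)$ are $O_p(1)$. By (7), (8) and summation by parts, the sum over $K$ equals $-\sum_KI(u_i)+O_p(\sqrt n)$. The sum over the other indices is at most

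$$\sum_{K^c}I(V_i)\le\Big\{|K^c|\sum_iI(V_i)^2\Big\}^{1/2}.$$

Here $E\sum I(V_i)^2\le Cn$ by (7), and $|K^c|/n\le\int_{\{f\le2\epsilon\}}f+o_p(1)$. Letting $\epsilon\downarrow0$ and using $I\ge0$, we obtain $n^{-1}\sum_KI(u_i)\to^p0$ for every fixed $\epsilon$.

Consequently, any fixed interval on which $f$ is bounded away from zero contains a point where the step function is within $o_p(1)$ of $[\inf f,\sup f]$, taken over that interval. This gives $\max\theta'\to^p1$.

Now let $f$ be continuous, and let $\eta$ be the reciprocal of a large integer. On each side of the mode, choose short intervals on which $f$ is within $\eta/8$ of $\eta,2\eta,\ldots,1$. With probability tending to one, each contains a point where the step function is within $\eta/4$ of the same value. A nonnegative unimodal function with this property, bounded by $1+\eta$, is within $3\eta$ of $f$ everywhere. ∎

**Proof of the Theorem.** If $n\alpha\to\infty$, Theorem 1 gives $\hat h\le1+o_p(1)$. Comparing $\hat\theta$ with $(f_i)$ in (1) verifies the other hypothesis of Lemma 8, because $\alpha\to0$. This proves the first assertion and shows that (a) implies (c). Clearly (c) implies (b).

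Suppose (b) holds but $n\alpha\le a_0$ along a subsequence, to which we now restrict. Take $a=2a_0+1$ in $\Phi$. By Proposition 1, $h'=O_p(1)$. The function $\rho$ in (2) is strictly decreasing on $[0,N/a]$, so $h\le h'\le\hat h$ with probability tending to one. In particular,

$$P(h>2)\to0.\tag{21}$$

Lemma 8 now applies to $\theta$ and gives $f(x_m)\to^p1$. So only boundedly many of the levels $s_r$ of Section 3 need be considered. Apply Proposition 2 and (5) at these levels, with $T_0$ large and fixed.

Divide the indices into consecutive groups of a large fixed size $k$. For large $n$, with probability at least $1/2$, we have $h\le2$, and $m$ lies in a full group $K$ with $\bar V_K\le2$ and $1/2\le f^\circ\le2$ on its span. In that case $W(K)\le4k$.

Keep the exterior of $K$ and resample its interior. With conditional probability at least some $c_k>0$, the two end spacings are each at least $W(K)/3$ and the other $k-2$ have total at most one. Call the new spacings $W^*$ and the new criterion $\Phi^*$. Put $\lambda=2e^{17}$, and modify $\theta$ to equal 2 at the ends of $K$ and $\lambda$ between them. For large $k$ this shows that

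$$\max\Phi^*-\max\Phi\ge17(k-2)-8k-(1+a)\lambda>8k.\tag{22}$$

A unimodal sequence $\theta'$ bounded by 2 has $\Phi^*(\theta')\le\Phi(\theta')+8k$, so it does not maximize $\Phi^*$.

Suppose instead that $\theta'$ is monotone on $K$, with extreme values $t_0\le t_1$ there. Put $t=t_0+(t_1-t_0)/3\ge t_1/3$. Then

$$\sum_K(\log\theta_i'-\theta_i'W_i^*)\le k\log t_1-tW(K)\le k\log3+\sum_K(\log t-tW_i).$$

Replacing $\theta'$ on $K$ by $t$ preserves unimodality and does not raise the height. So $\Phi^*(\theta')\le\max\Phi+k\log3$, and by (22) this $\theta'$ does not maximize $\Phi^*$ either.

After the resampling, therefore, $h>2$ and $m\in K$. Summing over the groups gives $P(h>2)\ge c_k/2$ for all large $n$, which contradicts (21). Hence (b) implies (a). ∎
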